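# Betting on a drifting policy value: which off-policy confidence sequences survive

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime-valid off-policy inference currently comes in two forms. Betting confidence sequences are tight, but assume that the policy value is constant. Exponential supermartingales track the running average of a drifting value, but give up evidence in exchange. We show that this choice is unnecessary, and we classify the betting strategies that avoid it.

Bet $1/(s+m)$ against each candidate mean $m$, and average the wealth over a prior on $s$ that does not depend on $m$. The resulting confidence sequence covers the running average under arbitrary drift and dependence, with adaptive logging and unbounded importance weights. Our main theorem is the converse: a betting strategy that stays valid under even one change of the mean must be such a mixture. No smoothness or symmetry is assumed, and the classification extends to vector means. The universal portfolio is not of this form, and its coverage under drift can be arbitrarily close to zero. We compute the exact cost of repairing it. Finally, we construct growth-optimal tests of the weak null hypothesis against every alternative, however dependent or nonstationary.

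## 1 Introduction

A contextual bandit system observes a context $X_t$, draws an action $A_t$ from a logging policy $h_t(\cdot\mid X_t)$, and receives a reward $R_t\in[0,1]$. Off-policy evaluation uses this log to estimate what another policy $\pi$ would have earned. Such systems are monitored continuously, which calls for a confidence sequence (CS): a sequence of bounds that hold at all times with probability at least $1-\alpha$. They also run for a long time, so the value of $\pi$ may change while it is being estimated.

### 1.1 Constant and time-varying policy values

We work in the setting of Waudby-Smith, Wu, Ramdas, Karampatziakis and Mineiro (2024), hereafter WWRKM24. Let $(\mathcal H_t)$ be the filtration of the data. The logging policies are predictable and $\pi\ll h_t$. Write $w_t(x,a)=\pi(a\mid x)/h_t(a\mid x)$ and $w_t=w_t(X_t,A_t)$. The policy value at time $t$ and its running average are
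$$
\nu_t=\mathbb E(w_tR_t\mid\mathcal H_{t-1}),\qquad \widetilde\nu_t=\frac1t\sum_{i\le t}\nu_i .
$$

Take a predictable $[0,1]$-valued reward model $\widehat r_t$ and a truncation level $k\ge0$, and put $r_t^k(x,a)=\widehat r_t(x,a)\wedge k/w_t(x,a)$. The doubly robust pseudo-outcome of WWRKM24 is
$$
\phi_t^k=w_t\big(R_t-r_t^k(X_t,A_t)\big)+\mathbb E_{a\sim\pi(\cdot\mid X_t)}\,r_t^k(X_t,a).
$$
We use only two of its properties:
$$
\phi_t^k\ge-k,\qquad \mathbb E(\phi_t^k\mid\mathcal H_{t-1})=\nu_t. \tag{1}
$$
For fixed $k$, the problem therefore concerns nonnegative observations $Y_t=\phi_t^k+k$ with conditional means $\mu_t=\nu_t+k$. We discuss lower bounds. Upper bounds follow on replacing $R_t$ by $1-R_t$.

When the mean is constant, WWRKM24 reject a candidate $m$ once the wealth
$$
\prod_{i\le t}\big(1+\lambda_i(m)(Y_i-m)\big) \tag{2}
$$
reaches $1/\alpha$, where the bets $\lambda_i(m)$ are predictable. They show by simulation that this CS loses coverage when the value changes. For the running average they turn instead to an empirical Bernstein supermartingale. We ask whether some choice of bets in (2) covers the running average, and if so, which.

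### 1.2 Desiderata for betting under drift

WWRKM24 require their methods to be nonasymptotic, nonparametric, time-uniform, valid under adaptive logging, and free of any bound on the weights. We keep these five requirements and add three.

1. **Validity under drift.** The CS covers $\widetilde\nu_t$, however $(\nu_t)$ evolves.
2. **Exactness.** If the value is constant, the wealth at the true value is a martingale, so no expected capital is discarded.
3. **Competitiveness.** On every sample, the log-wealth is within $O(\log t)$ of that of the best constant bet in hindsight,
$$
W_t^\star(m)=\max_{b\in[0,1]}\prod_{i\le t}(1-b+bY_i/m).
$$

**Why ask for exactness?** For a constant mean, admissible anytime-valid inference rests on nonnegative martingales, and for mean constraints these are betting games (Ramdas et al., 2020; Clerico, 2025). An exact procedure is thus one that could have been chosen with no drift in mind.

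### 1.3 Outline and contributions

Section 2 shows that the universal portfolio fails under drift (Proposition 1). It then gives bets that meet all the desiderata (Theorem 1 and Proposition 2). Section 3 contains the main result, Theorem 2, which says that no other bets remain valid under drift. Corollary 1 deduces the exact price of drift relative to the universal portfolio. Section 4 gives growth-optimal tests of the weak null (Theorem 3). Proofs are in Appendix A.

### 1.4 Related work

Betting CSs were developed by Waudby-Smith and Ramdas (2024) and brought to off-policy evaluation by Karampatziakis et al. (2021). Portfolio versions are due to Orabona and Jun (2024), Ryu and Bhatt (2024) and Ryu et al. (2025). Their optimality is studied by Waudby-Smith et al. (2025) and Agrawal and Ramdas (2026). None of these works targets a running average.

Running averages are covered by Howard et al. (2021), Mineiro (2022), Choe and Ramdas (2024) and Chugg and Ramdas (2025). Their supermartingales are not exact.

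The ingredients of Theorem 1 are classical. Products of shifted ratios appear in the Kaplan–Markov test for a fixed mean (Kaplan, 1987; Stark, 2020). The transform $\log(1+Y/s)$ is the logarithmic smoothing of Sakhi et al. (2024). Hoeffding (1963) used the inequality of arithmetic and geometric means (AM–GM) to handle unequal means, and the method of mixtures is that of Robbins (1970). We are not aware of an earlier exact betting CS for a running average, or of a classification like Theorem 2. The nearest analogue is the representation of positive space-time harmonic functions as mixtures (Robbins and Siegmund, 1973).

### 1.5 Notation

We write $z_1^t=(z_1,\dots,z_t)$ and $\bar\mu_t=t^{-1}\sum_{i\le t}\mu_i$. A test supermartingale is a nonnegative supermartingale that starts at one. By Ville's inequality, it reaches $1/\alpha$ with probability at most $\alpha$. An e-process for a family of laws is a nonnegative adapted process whose expectation is at most one at every bounded stopping time, under every law in the family.

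## 2 Warmup: Bets that survive drift

### 2.1 The universal portfolio fails

If the bets in (2) vary over time, different rounds receive different weights. One might therefore hope that mixtures of constant bets cover the unweighted average. For a prior $F$ on $(0,1)$, the universal portfolio is
$$
U_t^F(m)=\int\prod_{i\le t}(1-b+bY_i/m)\,F(db).
$$

**Proposition 1 (Failure of the universal portfolio).** *Suppose that $\int b^{-1}F(db)=\infty$, as for the uniform and $\mathrm{Beta}(1/2,1/2)$ priors. For any $\alpha,\varepsilon\in(0,1)$, there are independent $[0,1]$-valued observations such that*
$$
\mathbb P\big(\exists t:\ \inf\{m>0:U_t^F(m)<1/\alpha\}>\bar\mu_t\big)\ge1-\varepsilon .
$$

The proof is in Appendix A.2. It also applies to the two-sided portfolio for $[0,1]$-valued data.

### 2.2 Shift mixtures

Setting $b=m/(s+m)$ turns the factor $1-b+bY/m$ into $(s+Y)/(s+m)$. For a single $m$, this is only a change of variables. However, holding the shift $s$ fixed as $m$ varies ties the bets against different candidates together in a new way.

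**Theorem 1 (Betting CS for a time-varying policy value).** *Let $G$ be any probability measure on pairs $(s,k)\in(0,\infty)\times[0,\infty)$, and define*
$$
M_t^{\mathrm{DR}}(\nu')=\int\prod_{i\le t}\frac{s+k+\phi_i^k}{s+k+\nu'}\;G(ds,dk).
$$
*Then $M_t^{\mathrm{DR}}(\widetilde\nu_t)$ is a test supermartingale, and it is a martingale if $\nu_t$ is constant. Consequently,*
$$
L_t=\inf\{\nu'\in[0,1]:M_t^{\mathrm{DR}}(\nu')<1/\alpha\}\qquad(\inf\emptyset=1)
$$
*satisfies $\mathbb P(\forall t:\ \widetilde\nu_t\ge L_t)\ge1-\alpha$.*

The proof, in Appendix A.1, is one application of AM–GM. For fixed $k$, we write the wealth as
$$
M_t(m)=\int\prod_{i\le t}\frac{s+Y_i}{s+m}\,G(ds) \tag{3}
$$
and call it a *shift mixture*. It is an instance of (2), with $\lambda_t(m)$ equal to the wealth-weighted average of $1/(s+m)$. Since $M_t$ is decreasing, the bound can be found by bisection.

**Remark 1 (Choosing the truncation level).** The prior may spread over $k$, for instance by taking $k=s$. Cautious bets then use nearly untruncated reward models, and no single level has to be fixed in advance.

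### 2.3 How much tightness is lost?

Let $U_t$ denote $U_t^F$ for $F=\mathrm{Beta}(1/2,1/2)$. Cover and Ordentlich (1996) proved that, on every sample,
$$
U_t(m)\ge W_t^\star(m)\big/\big(2\sqrt{t+1}\big). \tag{4}
$$
For $0<m_0<m_1<\infty$, define
$$
\kappa(m_0,m_1)=1+\frac{\log(m_1/m_0)}{2\pi}.
$$
Here and in Appendix A.3, $\pi$ is the number $3.14\ldots$

**Proposition 2 (Pathwise comparison).** *The following bounds hold for every $t$ and every nonnegative sample.*

*(a) There is a prior $G$, depending only on $m_0$ and $m_1$, such that $M_t(m)\ge U_t(m)/\kappa(m_0,m_1)$ for all $m\in[m_0,m_1]$.*

*(b) If $\theta=\log s$ has density $\frac12(1+|\theta|)^{-2}$ under $G$, then for all $m>0$,*
$$
M_t(m)\ge\frac{W_t^\star(m)}{6(1+|\log m|)^2\sqrt{t+1}}. \tag{5}
$$

For example, $k=1$ gives $m\in[1,2]$ and $\kappa<1.12$. Our lower bound at level $0.05$ is then, on every sample, at least as large as the portfolio bound at level $0.044$. Part (a) also shows that the portfolio itself has error probability at most $\kappa\alpha$ if the running mean stays in $[m_0,m_1]$.

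**Remark 2 (Width under drift and heavy tails).** Use the prior in (b), and let $\ell=\log\big(6(1+|\log m|)^2\sqrt{t+1}/\alpha\big)$. For $c\in(0,\infty]$, put
$$
\Delta=\frac1t\sum_{i\le t}(Y_i\wedge c-m),\qquad V=\sum_{i\le t}(Y_i\wedge c-m)^2 .
$$
If $\Delta>0$, take $\lambda=\min\{t\Delta/(2V),1/(2m)\}$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $\log W_t^\star(m)\ge\lambda t\Delta/2$. By (5), every $m$ that is not rejected satisfies
$$
\Delta\le\max\big\{2\sqrt{V\ell}/t,\ 4m\ell/t\big\}.
$$
This empirical Bernstein bound holds for all truncations $c$ at once, so it remains useful when the weights have infinite variance.

**Comparison with prior work.**

- **WWRKM24.** Their Theorem 1 is exact but assumes a constant value. Their Theorem 2 allows drift but is not exact, and it has no guarantee like (5).
- **M22.** Mineiro (2022) allows drift and infinite variance by betting on prediction errors. His process loses expected capital whenever the prediction differs from the conditional mean.
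- **Portfolios.** These are exact and competitive, but Proposition 1 applies to them.

| | WWRKM24 Thm. 1 (recommended bets) | WWRKM24 Thm. 2 | M22 | Portfolios | Thm. 1 |
|---|:-:|:-:|:-:|:-:|:-:|
| Valid under drift | | ✓ | ✓ | | ✓ |
| Exact | ✓ | | | ✓ | ✓ |
| Competitive with $W_t^\star$ | | | | ✓ | ✓ |

## 3 All betting schemes that survive drift

For a constant mean, the bettor may use any predictable rule, and a separate rule for each $m$. We now show that drift leaves only the choice of a prior. We allow vector observations, which arise when several policies are evaluated together.

Let $K\subseteq\mathbb R^d$ be closed and convex. Let $\Theta\subseteq K$ be a nonempty open convex set of candidate means. A *betting scheme* is a family of nonnegative Borel functions $W_t:K^t\times\Theta\to[0,\infty)$ with $W_0=1$ and
$$
W_t(z_1^t;m)=W_{t-1}(z_1^{t-1};m)+\big\langle B_t(z_1^{t-1};m),\,z_t-m\big\rangle . \tag{6}
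$$
We call $B_t$ the stake. In (2), it is $\lambda_tW_{t-1}$. No continuity in $m$ or in the data is assumed.

A scheme is *drift-proof* if $W_t(Z_1^t;\bar\mu_t)$ is a test supermartingale for every adapted $K$-valued sequence with conditional means $\mu_t\in\Theta$.

A scheme is *sharp* if Ville's inequality is tight from every position. Precisely, take any $m$, any history with wealth $v$, any $c>v$ and any $\varepsilon>0$. Some continuation with constant conditional mean $m$ must then reach wealth at least $c$ with probability at least $v/c-\varepsilon$.

For example, let $K=[0,\infty)$. Positive bets are sharp if a run of zeros always drives the wealth to zero in the limit. To see this, let each observation be either zero or the value that lifts the wealth to exactly $c$.

Fix $m_\circ\in\Theta$. Let $\mathcal F$ be the set of affine functions $f$ that are nonnegative on $K$ and satisfy $f(m_\circ)=1$.

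**Theorem 2 (Classification of drift-proof betting schemes).** *For any betting scheme, the following are equivalent.*

*(i) The scheme is drift-proof.*

*(ii) $\mathbb E\,W_\tau(Z_1^\tau;\bar\mu_\tau)\le1$ for all bounded stopping times $\tau\ge1$ whenever the $Z_t$ are independent and finitely supported, with means in $\Theta$ that change at most once.*

*(iii) There are finite measures $(G_z)_{z\in K}$ on $\mathcal F$ such that, for all $t\ge1$, all data and all $m\in\Theta$,*
$$
W_t(z_1^t;m)=\int\frac{f(z_2)\cdots f(z_t)}{f(m)^t}\,G_{z_1}(df). \tag{7}
$$

*For a sharp scheme, they are also equivalent to the following.*

*(iv) For every $\alpha\in(0,1)$, the sets $\{m:W_t(Z_1^t;m)<1/\alpha\}$ form a $(1-\alpha)$-CS for $\bar\mu_t$ under every adapted sequence with conditional means in $\Theta$.*

*Finally, if $d=1$, or if $W_2$ is symmetric in its two observations, then (iii) holds exactly when*
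$$
W_t(z_1^t;m)=\int\prod_{i\le t}\frac{f(z_i)}{f(m)}\,G(df) \tag{8}
$$
*for a single probability measure $G$ on $\mathcal F$.*

The proof is in Appendix A.4. Its main step shows that drift forces the identity
$$
B_{t+1}(z_1^t;m)=-\frac1t\,\nabla_mW_t(z_1^t;m),\qquad t\ge1. \tag{9}
$$
Each stake is determined by the slope of the current wealth curve, so the first bet determines all later ones. Nonnegativity of every future wealth then becomes a complete monotonicity condition, and this produces the mixture.

On $K=[0,\infty)$, the functions in $\mathcal F$ are multiples of $s+z$, where $s=\infty$ stands for the constant function. This gives the first part of the next result.

**Corollary 1 (The exact price of drift).** *Let $K=[0,\infty)$. The drift-proof schemes are exactly the shift mixtures (3), with $G$ a probability measure on $[0,\infty]$. If $\Theta=(m_0,m_1)$, the smallest $c$ for which some drift-proof scheme satisfies $cW_t(m)\ge U_t(m)$ for all $t$, all data and all $m\in\Theta$ is $\kappa(m_0,m_1)$.*

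**Remark 3 (Order cannot matter).** In one dimension, every drift-proof scheme is a symmetric function of the data. A plug-in or online-learning rule whose wealth depends on the order of the observations must therefore violate (ii). Proposition 1 shows that symmetry is not sufficient.

**Remark 4 (Binary rewards).** On $K=[0,1]$, we have $f(z)\propto1-z+\rho z$. For binary data, (8) is a Bayes factor whose alternative has odds $\rho$ times those of the null. Such a Bayes factor is drift-proof exactly when its prior on the odds ratio is the same for every null value.

**Remark 5 (Bandits realize the processes in (ii)).** Take $K=[0,\infty)$ and $\Theta=(0,1)$. Consider a law with atoms $z_j$, probabilities $p_j$ and mean $\mu\in\Theta$. It is the law of $wR$ at a context where
$$
h(j)=p_j,\qquad \pi(j)=p_j(z_j+1-\mu),
$$
and action $j$ pays $z_j/(z_j+1-\mu)$. So the classification already follows from validity on bandits with a deterministic sequence of contexts.

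## 4 Optimal sequential tests of the weak null

To compare policies $\pi_1$ and $\pi_2$ with weights $w_t^{(1)}$ and $w_t^{(2)}$, put
$$
Y_t=w_t^{(1)}R_t+w_t^{(2)}(1-R_t)\ge0 .
$$
Its conditional mean is $\mu_t=1+\nu_t(\pi_1)-\nu_t(\pi_2)$. The weak null of Choe and Ramdas (2024) and WWRKM24 states that $\pi_1$ is never ahead on average:
$$
\mathcal P_0=\{\text{laws of nonnegative sequences with }\bar\mu_t\le1\text{ for all }t\text{ a.s.}\}.
$$
In this section, the filtration is the one generated by $(Y_t)$.

Since $M_t(1)\le M_t(\bar\mu_t)$ under $\mathcal P_0$, the shift mixture $M_t(1)$ is an e-process for $\mathcal P_0$. It ignores the order of the data, which a dependent or nonstationary alternative may make informative. We therefore also construct a test tailored to an arbitrary alternative $Q$.

Let $Q_t$ be the conditional law of $Y_t$ given the past. For $\sigma>0$, define the predictable center
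$$
c_t(\sigma)=\max\Big\{c\in[0,\sigma]:\ \int\frac{Q_t(dy)}{1+(y-c)/\sigma}\le1\Big\}. \tag{10}
$$
For a nondecreasing deterministic sequence $\boldsymbol\sigma=(\sigma_i)$, write $c_i=c_i(\sigma_i)$ and
$$
E_t^{\boldsymbol\sigma}=\prod_{i\le t}\Big(1+\frac{Y_i-c_i}{\sigma_i}\Big)\exp\Big(\frac{c_i-1}{\sigma_i}\Big).
$$
These factors have the form used by Mineiro (2022), with (10) in place of a prediction of $Y_i$.

For each $n\ge1$, put $J=\lceil\sqrt n\rceil$. Let $\mathcal S_n$ contain the sequences that equal $n^{j/J}$ on $(T_j,T_{j+1}]$ for $j=0,\dots,J$. Here $0=T_0\le T_1\le\dots\le T_J\le n$ are integers and $T_{J+1}=\infty$. Define
$$
E_t^Q=\sum_{n\ge1}\sum_{\boldsymbol\sigma\in\mathcal S_n}p_nE_t^{\boldsymbol\sigma},\qquad p_n=\frac1{n(n+1)^{J+1}} .
$$

**Theorem 3 (Optimal evidence against the weak null).** *Let $\eta\in(0,1)$.*

*(a) Let $M_t$ use the prior of Proposition 2(b). Let $Q$ be iid with mean greater than one. If $(E_t)$ is an e-process for the nonnegative iid laws with mean one, then*
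$$
Q\big(\exists t:\ E_t\ge6\sqrt{t+1}\,M_t(1)/\eta\big)\le\eta .
$$

*(b) Let $Q$ be any law of a nonnegative sequence. Then $(E_t^Q)$ is an e-process for $\mathcal P_0$, and every e-process $(E_t)$ for $\mathcal P_0$ satisfies*
$$
Q\big(\exists t:\ \log E_t>\log E_t^Q+11\sqrt t\log(t+1)+\log(1/\eta)\big)\le\eta .
$$

The proof, in Appendix A.6, uses the one-step least favorable laws of Honda and Takemura (2010); see also Larsson et al. (2025). The new step is to combine these laws so that all the partial-sum constraints of $\mathcal P_0$ hold along the realized path.

Part (a) says that one test, with no knowledge of $Q$, matches the exponential growth of any competitor, even a competitor that may assume iid data. Part (b) needs no stationarity, independence or moment condition.

**Comparison with prior work.** The weak-null e-process of WWRKM24 is at most $\exp(S_t^2/(2V_t))$, where $S_t$ and $V_t$ are their sum and variance processes. Under an iid alternative with finite mean and infinite variance, $S_t=O(t)$ and $V_t/t\to\infty$. Its exponential growth rate is then zero, whereas $M_t(1)$ grows exponentially by (5).

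## 5 Summary & extensions

Betting CSs can track a time-varying policy value. Shift mixtures do so, and they are the only scalar betting schemes that are drift-proof. On a compact range of positive means, they trail the universal portfolio by a constant factor that we computed exactly.

**The off-policy reward distribution.** Let $\rho_t$ be the conditional law of the reward under $\pi$. For a bounded function $g\ge0$, the variable $s+w_tg(R_t)$ has conditional mean $s+\rho_t(g)$. By Lemma 1 below, any prior $G$ on pairs $(s,g)$ gives a CS
$$
\Big\{\rho:\ \int\prod_{i\le t}\frac{s+w_ig(R_i)}{s+\rho(g)}\,G(ds,dg)<1/\alpha\Big\}
$$
for the running average of the laws $\rho_t$.

**Limits of the results.** Theorem 2 classifies exact schemes whose stakes depend on past pseudo-outcomes. It does not classify all valid CSs. Likewise, Theorem 3 compares tests that observe only $(Y_t)$, and its part (b) uses knowledge of $Q$. We do not know whether the remainder $\sqrt t\log t$ there is the best possible.

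## References

- Agrawal, S. and Ramdas, A. (2026). Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172.
- Choe, Y. J. and Ramdas, A. (2024). Comparing sequential forecasters. *Operations Research*.
- Chugg, B. and Ramdas, A. (2025). Closed-form empirical Bernstein confidence sequences for scalars and matrices. Preprint.
- Clerico, E. (2025). Optimal e-value testing for properly constrained hypotheses. arXiv:2412.21125.
- Cover, T. and Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Trans. Inform. Theory*.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
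- Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*
- Kaplan, H. (1987). A method of one-sided nonparametric inference for the mean of a nonnegative population. *Amer. Statist.*
- Karampatziakis, N., Mineiro, P. and Ramdas, A. (2021). Off-policy confidence sequences. *ICML*.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.*
- Mineiro, P. (2022). A lower confidence sequence for the changing mean of non-negative right heavy-tailed observations with bounded mean. arXiv:2210.11133.
- Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inform. Theory*.
- Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
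- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*
- Robbins, H. and Siegmund, D. (1973). Statistical tests of power one and the integral representation of solutions of certain partial differential equations. *Bull. Inst. Math. Acad. Sinica*.
- Ryu, J. J. and Bhatt, A. (2024). On confidence sequences for bounded random processes via universal gambling strategies. *IEEE Trans. Inform. Theory*.
- Ryu, J. J., Kwon, J., Koppe, B. and Jun, K.-S. (2025). Improved offline contextual bandits with second-order bounds: betting and freezing. *COLT*.
- Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- Scott, A. and Sokal, A. (2014). Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.*
- Stark, P. (2020). Sets of half-average nulls generate risk-limiting audits: SHANGRLA. *Financial Cryptography and Data Security*.
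- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Waudby-Smith, I., Sandoval, R. and Jordan, M. (2025). Universal log-optimality for general classes of e-processes and sequential hypothesis tests. Preprint.
- Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Science*. arXiv:2210.10768.

## A Proofs of the main results

### A.1 A technical lemma, and proof of Theorem 1

**Lemma 1.** *Let $(Z_t)$ be nonnegative and adapted, with conditional means $g_t\in(0,\infty)$ and running averages $\bar g_t$. Then $N_t=\bar g_t^{\,-t}\prod_{i\le t}Z_i$, with $N_0=1$, is a test supermartingale. It is a martingale if $g_t$ is constant.*

*Proof.* We have $\mathbb E(N_1\mid\mathcal H_0)=1$. For $t\ge2$, the average $\bar g_t$ is predictable, so
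$$
\mathbb E(N_t\mid\mathcal H_{t-1})=N_{t-1}\,\frac{g_t\,\bar g_{t-1}^{\,t-1}}{\bar g_t^{\,t}} .
$$
The numerator is a product of $t$ numbers whose average is $\bar g_t$. By AM–GM the ratio is at most one, with equality when $g_t=\bar g_{t-1}$. ∎

To prove Theorem 1, apply the lemma to $Z_t=s+k+\phi_t^k$, using (1). Then integrate over $G$ by Tonelli's theorem. If $\widetilde\nu_t<L_t$, then $M_t^{\mathrm{DR}}(\widetilde\nu_t)\ge1/\alpha$, so Ville's inequality gives the coverage. The same argument applies to (3) for any nonnegative sequence with finite conditional means. ∎

### A.2 Proof of Proposition 1

Put $\beta_t=\int b(1-b)^{t-1}F(db)$ and $p_t=\alpha t\beta_t/2$. Then $0<p_t\le\alpha/2$, and
$$
\sum_tp_t=\frac\alpha2\int b^{-1}F(db)=\infty .
$$
Choose $N$ with $\prod_{t\le N}(1-p_t)\le\varepsilon$. For $t\le N$, let $Y_t$ equal $y_t=\delta2^t/p_t$ with probability $p_t$, and zero otherwise. Take $\delta>0$ small enough that every $y_t\le1$, and set $Y_t=0$ for $t>N$. For $t\le N$ we have $\mu_t=\delta2^t$, and hence $\bar\mu_t<2\mu_t/t$.

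With probability at least $1-\varepsilon$, there is a first $t\le N$ with $Y_t>0$. At that time, every $m\le2\mu_t/t$ satisfies
$$
U_t^F(m)\ge\frac{\beta_ty_t}{m}\ge\frac{t\beta_t}{2p_t}=\frac1\alpha .
$$
The lower bound therefore exceeds $\bar\mu_t$. The two-sided portfolio has factors $bY/m+(1-b)(1-Y)/(1-m)$, for which the same display holds. ∎

### A.3 Proof of Proposition 2

Substitute $b=m/(e^\theta+m)$. Since $|db/d\theta|=b(1-b)$, the Beta prior becomes the density
$$
\frac{\sqrt{b(1-b)}}{\pi}=u(\theta-\log m),\qquad u(x)=\frac1{2\pi\cosh(x/2)} .
$$
Thus $U_t(m)$ and $M_t(m)$ integrate the same nonnegative function of $\theta$, and it suffices to compare densities.

For (a), consider $\sup_{m\in[m_0,m_1]}u(\theta-\log m)$. It equals $1/(2\pi)$ on $[\log m_0,\log m_1]$, and its two tails have total mass one. Its integral is therefore $\kappa(m_0,m_1)$. Normalizing it gives the required prior.

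For (b), put $x=\theta-\log m$. Then $1+|\theta|\le(1+|\log m|)(1+|x|)$, so
$$
2(1+|\theta|)^2u(x)\le(1+|\log m|)^2\cdot\frac2\pi(1+|x|)^2e^{-|x|/2}\le3(1+|\log m|)^2 .
$$
The last step evaluates the function of $x$ at its maximizer $|x|=3$. Combining this with (4) gives (5). ∎

### A.4 Proof of Theorem 2

We use two classical results.

- **Bernstein–Hausdorff–Widder–Choquet theorem** (Scott and Sokal, 2014, Section 2). Let $C$ be an open convex cone in a finite-dimensional space, and let $\Phi$ be smooth on $C$. Suppose that $(-1)^nD_{v_1}\cdots D_{v_n}\Phi\ge0$ for all $n\ge0$ and all $v_i\in C$. Then $\Phi(y)=\int e^{-f(y)}\rho(df)$ for a positive measure $\rho$ on the linear functionals that are nonnegative on $C$.
- **Hausdorff's moment theorem** (Feller, 1971, VII.3). If a real sequence $(a_j)$ satisfies $\sum_{i=0}^l(-1)^i\binom li a_{j+i}\ge0$ for all $j,l\ge0$, then it is the moment sequence of a positive measure on $[0,1]$.

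The proof has seven steps and passes through the following inequality. For all $t\ge1$, $z_1^t\in K^t$ and $m,\mu\in\Theta$,
$$
W_{t+1}(z_1^t,\mu;\,m')\le W_t(z_1^t;m),\qquad\text{where } m'=\frac{tm+\mu}{t+1}. \tag{$\star$}
$$

**Step 1: (iii) implies $(\star)$, which implies (i), (ii) and (iv).** Each $f\in\mathcal F$ is positive on $\Theta$, and AM–GM gives $f(\mu)f(m)^t\le f(m')^{t+1}$. Hence (7) implies $(\star)$.

The wealth is affine in its last observation, and $\bar\mu_{t+1}$ is predictable. So $(\star)$ gives
$$
\mathbb E\big[W_{t+1}(Z_1^{t+1};\bar\mu_{t+1})\mid\mathcal H_t\big]=W_{t+1}(Z_1^t,\mu_{t+1};\bar\mu_{t+1})\le W_t(Z_1^t;\bar\mu_t).
$$
For the first round, $W_1(\mu_1;\mu_1)=1$. This proves (i). Optional stopping gives (ii), and Ville's inequality gives (iv).

**Step 2: (ii) implies $(\star)$, as does (iv) for a sharp scheme.** Fix $z_1^t$, $m$ and $\mu$. Since $m$ is interior to $K$, each $z_i$ has positive probability under some law on at most two points of $K$ with mean $m$. Draw $Z_1,\dots,Z_t$ independently from these laws, and set $Z_j=\mu$ for $j>t$.

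Let $\tau=t+\mathbf 1\{Z_1^t=z_1^t\}$. By (6), $\mathbb E\,W_t(Z_1^t;m)=1$. Therefore
$$
\mathbb E\,W_\tau(Z_1^\tau;\bar\mu_\tau)=1+\mathbb P(Z_1^t=z_1^t)\big[W_{t+1}(z_1^t,\mu;m')-W_t(z_1^t;m)\big],
$$
and (ii) implies $(\star)$.

Now suppose that the scheme is sharp and $(\star)$ fails. The expectation above is then $1+\delta$ for some $\delta>0$. The stopped wealth takes finitely many values, so choose $c>1$ above all of them. Replace the observations after $\tau$ by the continuations that sharpness provides, with constant conditional mean $\bar\mu_\tau$. The running mean then stays at $\bar\mu_\tau$, and the wealth reaches $c$ with probability at least $(1+\delta)/c-\varepsilon$. For small $\varepsilon$, this contradicts (iv) at $\alpha=1/c$.

It remains to derive the representations from $(\star)$.

**Step 3: The stake is the slope of the wealth.** Fix $t\ge1$ and suppress $z_1^t$. Put $g(m)=-tB_{t+1}(m)$. Since $\mu-m'=t(m'-m)$, inequality $(\star)$ reads
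$$
W_t(m)\ge W_t(m')+\langle g(m'),m-m'\rangle . \tag{11}
$$
This holds whenever $m$, $m'$ and $m'+t(m'-m)$ lie in $\Theta$. In particular, it holds for all pairs in a small enough ball around any point of $\Theta$. On that ball, $W_t$ is a finite-valued supremum of affine functions. It is therefore convex, and hence continuous.

The same argument applies to $W_{t+1}$. By (6),
$$
\langle B_{t+1}(m),z-z'\rangle=W_{t+1}(z_1^t,z;m)-W_{t+1}(z_1^t,z';m). \tag{12}
$$
The differences $z-z'$ span $\mathbb R^d$, so $g$ is continuous. Using (11) in both directions gives
$$
0\le W_t(m)-W_t(m')-\langle g(m'),m-m'\rangle\le\langle g(m)-g(m'),m-m'\rangle .
$$
Thus $W_t$ is continuously differentiable with gradient $g$, which is (9).

If all the wealths are $C^r$ in $m$, then so are all the stakes by (12). By (9), the wealths are then $C^{r+1}$. Hence all of them are smooth in $m$.

**Step 4: Complete monotonicity.** Let $C=\{(c,cm):c>0,\ m\in\Theta\}$, an open convex cone. For $y=(c,cm)$, define $\widehat W_t(z_1^t;y)=c^{-t}W_t(z_1^t;m)$. For $z\in K$ and $v=(1,z)$, the chain rule, (9) and (6) give
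$$
D_v\widehat W_t(z_1^t;y)=c^{-t-1}\big(-tW_t+\langle\nabla_mW_t,z-m\rangle\big)=-t\,\widehat W_{t+1}(z_1^t,z;y).
$$
Fix $z_1$, and put $\Phi=\widehat W_1(z_1;\cdot)$ and $v_i=(1,z_i)$. By induction,
$$
(-1)^{t-1}D_{v_2}\cdots D_{v_t}\Phi=(t-1)!\;\widehat W_t(z_1^t;\cdot)\ge0 . \tag{13}
$$
Every vector in $C$ is a positive multiple of some $(1,z)$ with $z\in K$. The first quoted theorem therefore gives $\Phi(y)=\int e^{-f(y)}\rho(df)$.

**Step 5: Removing the radial variable.** Identify a linear functional $f$ with the affine function $z\mapsto f(1,z)$. Let $\mathcal F_\Theta$ be the set of those that are nonnegative on $\Theta$ and equal to one at $m_\circ$. It is compact, because $\Theta$ contains a ball around $m_\circ$. Every nonzero functional that is nonnegative on $C$ is uniquely of the form $rf$, with $r>0$ and $f\in\mathcal F_\Theta$.

We have $\Phi(cy)=\Phi(y)/c$. By uniqueness of Laplace transforms, $\rho(cS)=c\rho(S)$ for all Borel sets $S$ and all $c>0$. Since $\rho(\{0\})$ is finite, it is zero. Define
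$$
G_{z_1}(A)=\rho\{rf:0<r\le1,\ f\in A\},\qquad A\subseteq\mathcal F_\Theta .
$$
This measure has mass at most $e\,\Phi(1,m_\circ)$, and homogeneity gives $\rho=dr\otimes G_{z_1}$. Integrating over $r$ yields
$$
\Phi(y)=\int\frac{G_{z_1}(df)}{f(y)} .
$$
By compactness, $f(y)$ is locally bounded away from zero, uniformly in $f$. We may therefore differentiate under the integral in (13). This gives (7), with $\mathcal F_\Theta$ in place of $\mathcal F$.

**Step 6: The measure is carried by $\mathcal F$.** Fix $z\in K$. Choose $z'\in K$ and $p\in(0,1)$ with $m_\circ=pz+(1-p)z'$. Put $b=pf(z)$, so that $1-b=(1-p)f(z')$.

Evaluate (7) at $m_\circ$ on the history made of $z_1$, then $j$ copies of $z$, then $l$ copies of $z'$. Since the wealth is nonnegative,
$$
\int b^j(1-b)^l\,G_{z_1}(df)\ge0\qquad\text{for all }j,l\ge0 .
$$
By Hausdorff's theorem, $b$ has the moments of a measure on $[0,1]$. As $b$ is bounded, its moments determine its distribution. Hence $f(z)\ge0$ for almost every $f$. Taking $z$ in a countable dense subset of $K$ proves (iii).

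**Step 7: A single prior.** If $d=1$, write $\lambda=B_1$. Equations (6) and (9) give
$$
W_2(z_1,z_2;m)=1+\lambda(m)(z_1+z_2-2m)-\lambda'(m)(z_1-m)(z_2-m),
$$
which is symmetric. So suppose that $W_2$ is symmetric, and let $G=G_{m_\circ}$. Applying (7) to the histories $(z,m_\circ)$ and $(m_\circ,z)$ gives
$$
\int\frac{G_z(df)}{f(y)^2}=\int\frac{f(z)\,G(df)}{f(y)^2},\qquad y\in C .
$$
Replace $y$ by $y+r(1,m_\circ)$ and integrate over $r>0$. The result is
$$
\widehat W_1(z;y)=\int\frac{f(z)}{f(y)}\,G(df).
$$
Now (13) yields (8), and $G$ has mass $W_1(m_\circ;m_\circ)=1$. Conversely, (8) is the case $G_z(df)=f(z)G(df)$ of (7). ∎

### A.5 Proof of Corollary 1

The first claim is (8). Proposition 2(a) shows that $c=\kappa(m_0,m_1)$ is attainable.

Conversely, suppose that a shift mixture with prior $G$ satisfies $cW_t\ge U_t$. Fix $m\in\Theta$. Let $F_m$ be the law of $b=m/(s+m)$ under $G$, and let $F$ be the Beta prior. Take $j$ observations equal to $y$ and $l$ equal to zero. Dividing by $(y/m)^j$ and letting $y\to\infty$ gives
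$$
\int b^j(1-b)^l\,(cF_m-F)(db)\ge0 .
$$
Approximation by Bernstein polynomials shows that $cF_m-F$ is a positive measure.

Let $g$ be the density of the absolutely continuous part of the law of $\log s$. We have shown that $cg(\theta)\ge u(\theta-\log m)$ almost everywhere. Take the supremum over rational $m\in\Theta$ and integrate. This gives $c\ge\kappa(m_0,m_1)$. ∎

### A.6 Proof of Theorem 3

**Step 1: Properties of the centers.** Drop the time index in (10). The integral there is nondecreasing in $c$ and at most one at $c=0$. It is continuous on $[0,\sigma)$ and left-continuous at $\sigma$, where it may be infinite. So the maximum exists. We claim that
$$
0\le c(\sigma')-c(\sigma)\le\sigma'-\sigma\qquad\text{for }\sigma'\ge\sigma . \tag{14}
$$
The constraint in (10) is equivalent to
$$
\int\frac{y-c}{1+(y-c)/\sigma}\,Q(dy)\ge0 . \tag{15}
$$
The integrand is nondecreasing in $\sigma$, which gives the first inequality in (14). Moreover, $\sigma-c(\sigma)$ is the least $s\ge0$ with $\int(s+y)^{-1}Q(dy)\le1/\sigma$. This is nondecreasing in $\sigma$, which gives the second.

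**Step 2: One-step least favorable laws.** Put
$$
\ell(y)=1+\frac{y-c(\sigma)}\sigma,\qquad r=1-\int\ell^{-1}dQ,\qquad P^\sigma=\ell^{-1}Q+r\delta_0 .
$$
Then $P^\sigma$ is a probability measure. If $c(\sigma)<\sigma$, then $r=0$ by continuity. If $c(\sigma)=\sigma$, then $\ell(0)=0$. In both cases $dQ/dP^\sigma=\ell$. In particular $\int\ell\,dP^\sigma=1$, so $P^\sigma$ has mean $c(\sigma)$.

**Step 3: Proof of (a).** We have $c(1)\le1$. With $c=1$, the left side of (15) increases to $\mathbb E_QY_1-1>0$ as $\sigma\to\infty$. So $c(\sigma)\ge1$ for large $\sigma$. By (14), there is a $\sigma\ge1$ with $c(\sigma)=1$.

Let $P$ be the iid law with marginal $P^\sigma$, which has mean one. The likelihood ratio of $Q$ to $P$ is
$$
\Lambda_t=\prod_{i\le t}\Big(1+\frac{Y_i-1}\sigma\Big)\le W_t^\star(1)\le6\sqrt{t+1}\,M_t(1).
$$
Let $\tau$ be the first time that $E_t\ge\Lambda_t/\eta$. For every $n$,
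$$
Q(\tau\le n)=\mathbb E_P[\Lambda_\tau\mathbf 1\{\tau\le n\}]\le\eta\,\mathbb E_PE_{\tau\wedge n}\le\eta .
$$
Letting $n\to\infty$ proves (a).

**Step 4: Validity in (b).** Under any law in $\mathcal P_0$, write
$$
E_t^{\boldsymbol\sigma}=\Big[\prod_{i\le t}\Big(1+\frac{Y_i-c_i}{\sigma_i}\Big)e^{-(\mu_i-c_i)/\sigma_i}\Big]\exp\Big(\sum_{i\le t}\frac{\mu_i-1}{\sigma_i}\Big).
$$
The bracket is a test supermartingale, because $c_i\le\sigma_i$ and $1+x\le e^x$. The sequence $1/\sigma_i$ is nonincreasing, and the partial sums of $\mu_i-1$ are nonpositive. Summation by parts then shows that the last factor is at most one.

Since $|\mathcal S_n|\le(n+1)^J$, we have $\sum_np_n|\mathcal S_n|\le1$. Hence $(E_t^Q)$ is an e-process for $\mathcal P_0$.

**Step 5: Bounding a competitor.** For $\boldsymbol\sigma\in\mathcal S_n$, define
$$
\Lambda_n^{\boldsymbol\sigma}=\prod_{i\le n}\Big(1+\frac{Y_i-c_i}{\sigma_i}\Big),\qquad
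A_t^{\boldsymbol\sigma}=\Big\{\sum_{i\le t'}(c_i-1)\le0\ \text{ for all }t'\le t\Big\}.
$$
The event $A_t^{\boldsymbol\sigma}$ is determined before round $t$. Construct a law $P$ as follows. On $A_t^{\boldsymbol\sigma}$, draw $Y_t$ from the law that Step 2 assigns to $(Q_t,\sigma_t)$. Otherwise set $Y_t=0$.

Then $P\in\mathcal P_0$. On $A_n^{\boldsymbol\sigma}$, the likelihood ratio of $Q$ to $P$ up to time $n$ is $\Lambda_n^{\boldsymbol\sigma}$. Therefore
$$
\mathbb E_Q\big[E_n\mathbf 1_{A_n^{\boldsymbol\sigma}}/\Lambda_n^{\boldsymbol\sigma}\big]\le\mathbb E_PE_n\le1 .
$$
Apply Markov's inequality and a union bound. With $Q$-probability at least $1-\eta$, the following holds for every $n$ and every $\boldsymbol\sigma\in\mathcal S_n$ for which $A_n^{\boldsymbol\sigma}$ occurs:
$$
E_n\le\frac{\Lambda_n^{\boldsymbol\sigma}}{\eta p_n}\le\frac{E_n^Q}{\eta p_n^2}\exp\Big(\sum_{i\le n}\frac{1-c_i}{\sigma_i}\Big). \tag{16}
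$$

**Step 6: Choosing the sequence in hindsight.** Fix $n$ and a sample path. Put $\sigma^{(j)}=n^{j/J}$ and
$$
S_t^j=\sum_{i\le t}\big(c_i(\sigma^{(j)})-1\big).
$$
Set $T_0=0$. For $j=0,\dots,J-1$, let $T_{j+1}$ maximize $S_t^{j+1}$ over $T_j\le t\le n$. These breakpoints define a sequence $\boldsymbol\sigma\in\mathcal S_n$.

For every $j$ and every $t\in[T_j,n]$, we have $S_t^j\le S_{T_j}^j$. For $j\ge1$ this is the choice of $T_j$, and for $j=0$ it follows from $c_i(1)\le1$. So within each segment, all partial sums of $c_i-1$ are nonpositive. Hence $A_n^{\boldsymbol\sigma}$ occurs.

For $j<J$, we also have $S_{T_{j+1}}^{j+1}\ge S_{T_j}^{j+1}$. Together with (14), this gives
$$
\sum_{T_j<i\le T_{j+1}}\frac{1-c_i(\sigma^{(j)})}{\sigma^{(j)}}
\le\sum_{T_j<i\le T_{j+1}}\frac{c_i(\sigma^{(j+1)})-c_i(\sigma^{(j)})}{\sigma^{(j)}}
\le(T_{j+1}-T_j)(n^{1/J}-1).
$$
The last segment has $\sigma_i=n$, so it contributes at most one.

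Now $(\log n)/J\le2/e$, and $e^x-1\le3x/2$ on $[0,2/e]$. The exponent in (16) is therefore at most
$$
\tfrac32\sqrt n\log n+1\le3\sqrt n\log(n+1).
$$
Finally, $2\log(1/p_n)\le2(J+2)\log(n+1)\le8\sqrt n\log(n+1)$. Substituting these two bounds into (16) proves (b). ∎
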